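\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}

\title{A sparse Hopfield network for the analogue grid cell code\\ with finite information rate and applications to noisy addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analogue grid cell code stores a location in $N$ phases whose periods are of order one. Its information rate is finite if the decoder is not counted. We show that, for specially constructed periods, the code can be its own decoder. We give a Hamiltonian in which each phase interacts with boundedly many others. Its ground states include the codewords of all locations on a fine lattice, over a range exponential in $N$, and the exponent is nearly optimal at low noise. Asynchronous descent on this Hamiltonian follows a moving location for $\exp(N/\mathrm{polylog}\,N)$ sweeps. This holds at low positive temperature, and also under jitter and random failures below constant thresholds. We obtain a grid cell memory with finite information rate, all neurons counted, as a binary Hopfield network of bounded degree run on a suitable update schedule. A directed network with finite rate tolerates any given flip probability below $1/2$. As an application, encoded $N$-bit integers can be added in constant depth by $O(N)$ gates, each failing with a small constant probability.
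\end{abstract}

\section{Introduction}

A mammal that moves in the dark has to keep track of its position with unreliable neurons. Grid cells represent that position by a list of phases, one for each module of cells with a common spatial period \cite{Hafting,FBB}. To register a movement, each module advances its own phase. With $N$ modules the range can be exponential in $N$, with enough redundancy left to correct errors \cite{SF}. Correction is needed, since a slip in one phase can displace a naive estimate of position by a large part of the range.

The correcting network is also made of noisy neurons, and they have to be paid for. The readout of \cite{SF} has a number of cells proportional to the range. Fiete, Schwab and Tran \cite{FST} asked whether a finite information rate survives when all $n$ neurons are counted and all are noisy. For the discrete grid code they proposed a sequential number-theoretic decoder, protected by voting clusters of logarithmic size, with a combined rate a little below $\log(n)/\sqrt n$. They asked for a decoding theorem for the analogue code, whose periods are of order one, and for more distributed designs.

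Hopfield networks \cite{Hopfield} correct errors by descending an energy, so they need no separate decoder. Chaudhuri and Fiete \cite{CF} built such networks with finite rate from expander graphs, but their memories do not form a grid code. On the side of grid cells, Mosheiff and Burak \cite{MB} coupled the velocities of the modules. This suppresses relative drift, but it is not designed to restore a lost phase. Cotteret et al.\ \cite{Cotteret} stabilized periodic codes with dense Hebbian weights, without reaching an exponential range.

Two classical constructions each solve half of the problem. A chain of phases, each turning $b$ times faster than the next, has exponential range and can correct small errors locally. Such chains underlie nested grid codes \cite{MHS}, shift-map codes \cite{VC} and the clockwork potentials of field theory \cite{KR}. However, one lost phase can change a digit for good. Low-density parity-check codes repair lost symbols at finite rate, even with noisy components \cite{Taylor,SS}. However, over $\Z/q\Z$ every codeword has order at most $q$, so a trajectory repeats after $q$ steps. What is needed is a sparse code over the circle that contains one \emph{cyclic} group of exponential order.

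In this work we construct such a code, and a Hamiltonian whose descent decodes it. The periods are chosen by the construction and lie in $(1/2,1]$. The locations lie on a lattice of constant spacing, much finer than the periods. Below constant noise thresholds, the probability of losing the location is $\exp(-N/\mathrm{polylog}\,N)$ per sweep (Theorem \ref{thm:main}). We then realize the dynamics with $O(N)$ noisy binary neurons of bounded fan-in, which answers the questions of \cite{FST} for these periods (Theorem \ref{thm:binary}). The same code gives a noisy adder for encoded integers, with constant depth and constant redundancy (Theorem \ref{thm:adder}). For comparison, the general methods of \cite{vN,Spielman} have logarithmic or polylogarithmic overhead, and binary parity-check codes handle addition without carries.

Several tools are borrowed. Expander codes with a very large cyclic symmetry are due to Panteleev and Kalachev \cite{PK}, building on \cite{ACKM}. The passage from spectral to lossless expansion follows \cite{Golowich,CRT}, and the counting of error clusters follows \cite{KP,Gottesman}. The new step is to join many sparse codes in a loop so that their common solutions contain a cyclic group of nearly the largest possible order.

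\section{Background}

\emph{The analogue grid cell code.}
Let $\T=\mathbb R/\Z$, and let $\|z\|$ be the distance from $z$ to the nearest integer. For periods $\lambda_1,\dots,\lambda_N$, the codeword of $x\in\mathbb R$ is
\[
\phi(x)=(x/\lambda_1,\dots,x/\lambda_N)\in\T^N .
\]
The \emph{range} $R$ is the least $x>0$ with $\phi(x)=0$. It will be an integer. At \emph{resolution} $1/b$, the \emph{locations} are the $bR$ multiples of $1/b$ modulo $R$.

\emph{Grid Hamiltonians.}
A grid Hamiltonian is a function $H(\psi)=\sum_a w_a\|h_a\cdot\psi\|$ on $\T^N$, where $w_a>0$, $h_a\in\Z^N$, and $h_a\cdot\phi(x)=0$ in $\T$ for every location $x$. Thus for every location,
\begin{equation}\label{eq:sym}
H(\phi(x))=0,\qquad H(\psi+\phi(x))=H(\psi).
\end{equation}
Two modules are \emph{neighbors} if they occur in a common term. The \emph{degree} is at most $d$ if each module has at most $d$ neighbors and occurs in at most $d$ terms. A \emph{sweep} updates every module once, in any order. In \emph{noiseless descent}, an update moves the module to a phase that minimizes $H$ given the other phases.

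\emph{Movement and noise.}
The animal starts at a location $x_0$. Sweep $t\ge1$ ends with a move $v_t\in b^{-1}\Z$: we put $x_t=x_{t-1}+v_t$, and module $i$ advances by $v_t/\lambda_i$. Noise of level $(\sigma,\epsilon)$ is described by a random set $F$ of \emph{faulty} pairs $(i,t)$, $0\le t\le T$, such that
\[
\mathbb P(U\subseteq F)\le\epsilon^{|U|}\quad\text{for every set }U .
\]
If $(i,t)$ is not faulty, then in sweep $t$ module $i$ chooses a phase whose energy is within $\sigma$ of the minimum. Until its next update it stays within $\sigma$ of this choice, advanced by any move. For $t=0$ the choice is $\phi_i(x_0)$. If $(i,t)$ is faulty, the phase varies arbitrarily until the next update. The order, the moves and all perturbations may be selected by an adversary who knows $F$.

\emph{Binary networks and information rate.}
A binary neuron fires when a weighted sum of its inputs exceeds a threshold. In a Hopfield network the weights are symmetric with zero diagonal, so they define a quadratic energy. A Glauber update resamples one neuron from the Gibbs distribution of this energy, given the others. The information rate is $\log_2(bR)/n$, where $n$ counts all neurons. It is \emph{finite} if it stays bounded away from zero.

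\emph{Expanders and determinants.}
We use three known facts.
\begin{itemize}
\item[(F1)] For all $d\ge3$ and $\nu$, there is a $d$-regular bipartite multigraph with $\nu$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt d$ \cite{MSS}.
\item[(F2)] For every $\rho>0$ there are $D_0\ge20$ and $\gamma>0$ such that the following holds for all large $\Delta$. Some bipartite graph has $\Delta$ left vertices of degree $D_0$ and at most $\rho\Delta$ right vertices, and each set of $j\le\gamma\Delta$ left vertices has at least $0.9995D_0j$ neighbors. A random graph works, by the usual union bound; see \cite{SS}.
\item[(F3)] An $r\times r$ determinant is a signed sum of at most two path sums in an acyclic graph of size $r^{O(1)}$. Each edge is labelled by $1$ or by a matrix entry, and a path contributes the product of its labels \cite{MV}.
\end{itemize}
We also use the mixing inequality. If $A$ is the biadjacency matrix of a $d$-regular bipartite multigraph with $\nu$ vertices per side and second singular value at most $\mu d$, then for nonnegative vectors $y,z$,
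\begin{equation}\label{eq:mix}
y^\top Az\le d\,\|y\|_1\|z\|_1/\nu+\mu d\,\|y\|_2\|z\|_2 .
\end{equation}

\section{Sparse grid Hamiltonians with finite information rate}

\begin{thm}\label{thm:main}
For every $\delta\in(0,1)$ there are positive constants $b_0,c,d,\epsilon_0$ with the following property. Fix an integer $b\ge b_0$ and put $\sigma=c/b$. For arbitrarily large $N$ there are periods $\lambda_1,\dots,\lambda_N\in(1/2,1]$ with range
\[
R\ge b^{(1-\delta)N},
\]
and a grid Hamiltonian at resolution $1/b$, of degree at most $d$, with integer weights and coefficients of size $O(b)$. Under noise of level $(\sigma,\epsilon_0)$, except with probability $(T+1)\exp(-N/\log^CN)$, the following hold for all $0\le t\le T$.
\begin{itemize}
\item[(i)] At the end of sweep $t$, all but $\delta N$ modules are within $32\sigma$ of their phases in $\phi(x_t)$.
\item[(ii)] Noiseless descent from that state converges to $\phi(x_t)$. After $O(\log N)+j$ sweeps, every phase is correct to within $2^{-j}$.
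\end{itemize}
Here $C$ is an absolute constant.
\end{thm}

The range is nearly the best possible. In any code that corrects errors of size $\sigma$ in all phases, the open cubes of side $2\sigma$ around the codewords are disjoint. Hence $bR\le(b/2c)^N$, and for large $b$ the factor $1-\delta$ cannot be replaced by $1+\delta$.

The theorem covers thermal noise. Suppose that each update draws its phase with density proportional to $e^{-\beta H}$. In each phase, $H$ is Lipschitz with a constant $L$ independent of $N$. So, given the past, an update misses the minimum energy by more than $\sigma$ with probability at most $(L/\sigma)e^{-\beta\sigma/2}$. This is below $\epsilon_0$ for a large constant $\beta$.

In our design, most modules are grouped into \emph{blocks}. Each such module occurs in many checks within its block, which fix its phase roughly. It also occurs in a relation that gives $b$ times its phase in terms of other modules. This relation has $b$ solutions, and the checks select the right one. The relations between blocks form a loop, which is chosen to make the range large.

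We prove the bound $R\ge b^{(1-4\delta)N}$, which suffices after replacing $\delta$ by $\delta/4$. The construction depends on a prime $\ell\to\infty$.

\subsection{Sparse checks with a cyclic symmetry}

Put $J=4000$, and take $D_0,\gamma$ from (F2) with $\rho=\delta/J$. Choose $d_0$ so large that $\mu=2/\sqrt{d_0}$ satisfies $20\mu J^3\le\gamma$ and that (F2) holds for $\Delta=d_0^{J-1}$. Put
\[
D=JD_0,\qquad \alpha=\min\{\delta/20,\ \gamma^2/(4J^3)\},\qquad \nu=\lceil\log\ell\rceil,\qquad m=\Delta\nu .
\]

Take sets $V_1,\dots,V_J$ of size $\nu$, and join consecutive sets by a $d_0$-regular graph from (F1). There are $m$ paths $e$ that visit $V_1,\dots,V_J$ in order. Write $v_a(e)$ for the vertex of $e$ in $V_a$. Each vertex lies on $\Delta$ paths. Identify these with the left vertices of the graph in (F2), and call its right vertices the \emph{base checks} at that vertex. In all there are at most $\delta m$ base checks.

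Choose independent uniform shifts $s_{e,a}\in\Z/\ell\Z$. A block consists of the $m\ell$ modules $(e,u)$ with $u\in\Z/\ell\Z$. Those with a given $e$ form the \emph{fibre} $e$. Attach $(e,u)$ to the $J$ lifted vertices $(v_a(e),u+s_{e,a})$. The modules at a lifted vertex $(v,u')$ correspond to the $\Delta$ paths through $v$. Each base check at $v$ therefore defines a subset of them, which we call a \emph{check}. Every module lies in $D$ checks, and a check has at most $\Delta$ members.

For a set $E$ in a block, let $\Gamma(E)$ be the set of modules $i$ for which more than $D/10$ of the checks containing $i$ meet $E\setminus\{i\}$.

\begin{lem}\label{lem:expand}
With probability $1-o(1)$, every set $E$ with $|E|\le\alpha m\ell$ satisfies $|\Gamma(E)|\le|E|/49$.
\end{lem}

\begin{proof}
Fix $a<a'$. The paths define a $\Delta$-regular multigraph between $V_a$ and $V_{a'}$. Its normalized matrix is a product of normalized matrices from (F1), so its second singular value is at most $\mu\Delta$. The modules define a lift of this graph. The Fourier transform on $\Z/\ell\Z$ splits the matrix of the lift into matrices $A_\chi$, one for each character $\chi$, in which the path $e$ has weight $\chi(s_{e,a'}-s_{e,a})$.

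Let $\chi$ be nontrivial, and let $y,z\in\mathbb C^\nu$ be unit vectors. Call a coordinate large if its modulus exceeds $1/(\mu\sqrt\nu)$. The large coordinates of either vector have $\ell_1$-norm at most $\mu\sqrt\nu$. By \eqref{eq:mix}, the terms of $y^*A_\chi z$ that involve a large coordinate have total modulus at most $4\mu\Delta$. There are at most $m$ other terms. They are independent and centered, with modulus at most $1/(\mu^2\nu)$. By Hoeffding's inequality, the real part of their sum exceeds $\mu\Delta$ with probability at most $\exp(-\mu^6\Delta\nu/2)\le e^{-32\nu}$.

Take a union bound over $a,a',\chi$, and over $y,z$ in a $1/4$-net of size at most $9^{2\nu}$. Passing from the net to the sphere costs a factor $2$. So with probability $1-o(1)$, all the lifts have second singular value at most $10\mu\Delta$.

Now let $U$ be a set of at most $2\alpha m\ell$ modules. Call a lifted vertex heavy if more than $\gamma\Delta$ members of $U$ are attached to it. At most $|U|/(\gamma\Delta)$ heavy vertices lie above each $V_a$. By \eqref{eq:mix}, the number of modules attached to two or more heavy vertices is at most
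\[
J^2\Big(\frac{|U|}{\gamma^2m\ell}+\frac{10\mu}{\gamma}\Big)|U|\le\frac{|U|}{J}.
\]
Hence $U$ has at least $(J-2)|U|$ attachments to vertices that are not heavy. By (F2), it meets at least $0.9995D_0(J-2)|U|\ge0.999D|U|$ checks. It follows that at most $0.002D|U|$ incidences join $U$ to checks that contain two or more members of $U$.

Apply this to $U=E\cup Y$, where $Y\subseteq\Gamma(E)$ and $|Y|\le|E|$. Each member of $Y$ has more than $D/10$ such incidences. So $|Y|\le0.02(|E|+|Y|)$, that is, $|Y|\le|E|/49$. For nonempty $E$ this excludes $|Y|=|E|$, so we may take $Y=\Gamma(E)$.
\end{proof}

\subsection{The periods}

Let $\mathcal A=\Z[S]/(S^\ell-1)$. We identify a list of rational values on a fibre with an element of $\mathcal A\otimes\mathbb Q$, so that $S$ is the cyclic shift. Values on a block then form a vector $y=(y_e)$ of length $m$.

Let $\mathbf C(X)$ be the matrix with a row for each base check and a column for each path. Its entry is the indeterminate $X_{e,a}$ if the base check sits at $v_a(e)$ and contains $e$, and is zero otherwise. After the substitution $X_{e,a}=S^{s_{e,a}}$, the equation $\mathbf Cy=0$ says that the values in every check sum to zero. We then call $y$ \emph{admissible}.

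Choose a largest nonsingular square submatrix of $\mathbf C(X)$, with determinant $P(X)$. Let $e_1,\dots,e_k$ be the columns outside it, so $k\ge(1-\delta)m$. Cramer's rule gives polynomial vectors $g_1,\dots,g_k$ in the kernel of $\mathbf C(X)$ such that
\[
g_{i,e_i}=P,\qquad g_{i,e_j}=0\quad(j\ne i).
\]
All their nonzero entries are signed minors of $\mathbf C(X)$. After substitution, the $g_i$ are admissible and integral. Define the $\mathcal A$-linear map
\[
My=\sum_{i<k}y_{e_i}\,g_{i+1}.
\]
Then $Mg_i=Pg_{i+1}$ for $i<k$, and $Mg_k=0$.

\textbf{The loop.}
We arrange blocks in layers $0,\dots,\Lambda-1$, with a single block in layer $0$. Each module $i$ in a later layer gets a linear form $L_i$, which is a signed sum of at most two modules of the preceding layer. These are its \emph{parents}. Counting multiplicity, each module will be a parent at most twice. We describe the forms by placing an admissible $y$ in layer $0$ and evaluating them in turn.
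\begin{enumerate}
\item Such forms can add two blocks, or multiply a block by $\pm S^s$. By (F3), $m^{O(1)}$ blocks suffice to produce $Sy$ and all the multiples $g_{i,e}\,y$ in a common layer. Copies are inserted to limit fan-out and to equalize depths.
\item For each $i<k$, form a block whose fibre $e$ copies the fibre $e_i$ of the block $g_{i+1,e}\,y$. Since $\mathcal A$ is commutative, this block carries $y_{e_i}g_{i+1}$. Copy $Sy$ as well.
\item Add these blocks along a binary tree to obtain $(S+M)y$. Let $G=m^{O(1)}$ be the number of blocks used so far.
\item Put $\Lambda=mG$, and copy the result from layer to layer until layer $\Lambda-1$.
\end{enumerate}
Every block carries an admissible vector. This is the purpose of step 2, which moves information between fibres without leaving the code. To close the loop, let $L_i$, for $i$ in layer $0$, be the corresponding module of layer $\Lambda-1$.

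The numbers $G$ and $\Lambda$ do not depend on the shifts. We call the modules built so far \emph{ordinary}. Their number is $N_1\le(1+1/m)\Lambda m\ell$.

\begin{lem}\label{lem:order}
There are shifts satisfying Lemma \ref{lem:expand}, and rational values $\Omega_i$ on the ordinary modules, with the following properties. Every block is admissible, and $b\Omega_i-L_i(\Omega)\in\Z$ for all $i$. The least common denominator $R$ of the $\Omega_i$ is at least $b^{(1-\delta-o(1))N_1}$.
\end{lem}

\begin{proof}
Put $B=b^\Lambda$. Since $B-S$ is invertible in $\mathcal A\otimes\mathbb Q$, we may define
\[
w=\sum_{i=1}^kP^{i-1}(B-S)^{-i}g_i .
\]
This vector is admissible, and the sum telescopes to give $(B-S-M)w=g_1$. Evaluate the layers on $y=b^{\Lambda-1}w$, divide layer $t$ by $b^t$, and call the result $\Omega$. Outside layer $0$ we have $b\Omega_i=L_i(\Omega)$. In layer $0$, the differences $b\Omega_i-L_i(\Omega)$ form the integral vector $Bw-(S+M)w=g_1$.

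The fibre $e_k$ of layer $0$ carries $b^{\Lambda-1}P^k(B-S)^{-k}$. Therefore
\begin{equation}\label{eq:div}
R\,b^{\Lambda-1}P^k\in(B-S)^k\mathcal A .
\end{equation}
Let $q$ be the largest divisor of $1+B+\dots+B^{\ell-1}$ that is prime to $\ell$. For an odd prime $\ell$, this sum is not divisible by $\ell^2$, so $q\ge B^{\ell-1}/\ell$. If a prime $p$ divides $q$, then $B^\ell\equiv1$ and $B\not\equiv1$ modulo $p$. Thus $B$ has order $\ell$ modulo $p$, and $p>\ell$.

Call such a $p$ \emph{useful} if $P(X)$ is nonzero modulo $p$ at $X_{e,a}=B^{s_{e,a}}$. Suppose that $p$ is useful and $p^j$ divides $q$. By Hensel's lemma, there is $\beta\in\Z/p^{jk}\Z$ with $\beta^\ell=1$ and $\beta\equiv B\pmod{p^j}$. The homomorphism $\mathcal A\to\Z/p^{jk}\Z$ with $S\mapsto\beta$ sends $(B-S)^k$ to zero, and sends $b$ and $P$ to units. By \eqref{eq:div}, $p^{jk}$ divides $R$.

We next show that most of $q$ comes from useful primes. Expand the determinant $P(X)$ by linearity in its columns. A monomial assigns each column $e$ to one vertex $v_a(e)$. Its coefficient is therefore zero or a signed product of minors of the incidence matrix in (F2). These minors have absolute value at most $\Delta!$. So for $\ell>\Delta!$, the polynomial $P$ is not identically zero modulo any prime dividing $q$.

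The degree of $P$ is at most $m$. The residues $B^{s_{e,a}}$ are independent, and each is uniform on $\ell$ values. By the Schwartz--Zippel lemma, $p$ fails to be useful with probability at most $m/\ell$. By Markov's inequality, with probability at least $1/2$ the useful primes account for at least $(1-2m/\ell)\log q$ of $\log q$. Fix shifts for which this and Lemma \ref{lem:expand} both hold. Then
\[
\log R\ge k(1-2m/\ell)\log q\ge(1-\delta-o(1))\,m\ell\Lambda\log b .\qedhere
\]
\end{proof}

Give ordinary module $i$ the period $1/\omega_i$, where $\omega_i\in[1,2)$ and $\omega_i\equiv\Omega_i\pmod1$. Add $2\lceil\delta N_1\rceil$ \emph{reference} modules of period $1$, and let $N$ be the total number of modules. Because of the references, $\phi(x)=0$ forces $x\in\Z$. So the range is the number $R$ of Lemma \ref{lem:order}. For large $\ell$,
\begin{equation}\label{eq:size}
R\ge b^{(1-4\delta)N},\qquad m\ell\ge N/(\log N)^{O(1)},
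\end{equation}
with an absolute constant in the last exponent.

\subsection{The Hamiltonian}

Put $b_0=\max\{2000\Delta,D+3\}$ and $\sigma=1/(1000\Delta b)$. For a check $I$ and an ordinary module $i$, Lemma \ref{lem:order} shows that
\[
\kappa_I=\sum_{j\in I}\omega_j,\qquad \kappa_i=b\omega_i-L_i(\omega)
\]
are integers. They satisfy $|\kappa_I|\le2\Delta$ and $|\kappa_i|\le3b$. Assign references $r(I)$ and $r(i)$ to the checks and the ordinary modules, using each reference at most $\lceil1/\delta\rceil$ times. Join the references by a $D$-regular graph from (F1), and put $W=2b\lceil1/\delta\rceil$. Define
\begin{align*}
H(\psi)={}&\sum_I\Big\|\sum_{j\in I}\psi_j-\kappa_I\psi_{r(I)}\Big\|
+\sum_{i\text{ ordinary}}\big\|b\psi_i-L_i(\psi)-\kappa_i\psi_{r(i)}\big\|\\
&+W\sum_{r\sim r'}\|\psi_r-\psi_{r'}\|+W\sum_r\|b\psi_r\| .
\end{align*}
Every term vanishes at $\phi(x)$ for $x\in b^{-1}\Z$. So $H$ is a grid Hamiltonian, and its degree is bounded by some $d$ that depends only on $\delta$.

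For a set $E$ of references, let $\Gamma(E)$ be the set of references with more than $D/10$ edges to $E$. If $|E|\le\alpha m\ell$, then $E$ occupies at most $1/20$ of either side of the graph. Applying \eqref{eq:mix} to each side gives
\begin{equation}\label{eq:ref}
|\Gamma(E)|\le1600|E|/D\le|E|/49 .
\end{equation}

As a function of one ordinary phase $z$, the energy has the form
\begin{equation}\label{eq:local}
h(z)=\|bz-\xi\|+\sum_{j=1}^D\|z-\rho_j\|+h_0(z),\qquad h_0\text{ is $2$-Lipschitz}.
\end{equation}
Here $h_0$ contains the terms in which the module is a parent. For a reference, $H/W$ has the same form with $\xi=0$, since the first two sums in $H$ are $2W$-Lipschitz in its phase.

\begin{lem}\label{lem:local}
Suppose that $\|\rho_j\|\le40\Delta\sigma$ for at least $0.9D$ indices $j$ in \eqref{eq:local}. Let $h(z)\le\min h+\tau$, where $0\le\tau\le\sigma$. Then $\|z\|\le1/b$. If also $\|\xi\|\le1/10$, then $\|z\|\le\|\xi\|/b+\tau$.
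\end{lem}

\begin{proof}
Put $\zeta=40\Delta\sigma$, so that $3\zeta+\tau\le0.2/b$. Choose $z_0$ with $bz_0=\xi$ and $\|z_0\|=\|\xi\|/b\le1/(2b)$. On passing from $z_0$ to $z$, a term with $\|\rho_j\|\le\zeta$ increases by at least $\|z\|-\|z_0\|-2\zeta$. The other terms of the sum and $h_0$ are Lipschitz with total constant at most $0.1D+2$. Hence
\[
\tau\ge h(z)-h(z_0)\ge0.7D\|z\|-1.1D\|z_0\|-2D\zeta .
\]
This gives $\|z\|\le1.6\|z_0\|+0.2/b\le1/b$.

If $\|\xi\|\le1/10$, it also gives $\|z-z_0\|\le0.46/b$, so $\|bz-\xi\|=b\|z-z_0\|$. Then $\tau\ge(b-D-2)\|z-z_0\|\ge\|z-z_0\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The bound on the range is in \eqref{eq:size}. By \eqref{eq:sym}, we may subtract the current codeword from the state, and so assume that $x_t=0$ throughout.

\textbf{Causes of errors.}
Put $\eta_i=2\sigma$ for references and $\eta_i=16\sigma$ for ordinary modules. For $t\ge1$, call $(i,t)$ \emph{bad} if $\|\psi_i\|>\eta_i$ at some moment between the update of $i$ in sweep $t$ and its next update. For $t=0$, use the threshold $2\eta_i$. Bad pairs with $t=0$ are faulty. The \emph{inputs} of an update $(i,t)$ are the pairs that are current for the neighbors of $i$ at that moment. They belong to sweeps $t-1$ and $t$.

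Suppose that a reference update is not faulty, and that at most $D/10$ of its edges lead to bad inputs. Lemma \ref{lem:local}, with $\xi=0$, shows that it is not bad.

Call a bad ordinary pair \emph{lost} if one of the following holds:
\begin{itemize}
\item it is faulty;
\item it has a bad reference input;
\item more than $D/10$ of its checks contain a bad ordinary input.
\end{itemize}
If a bad ordinary pair is not lost, then at least $0.9D$ of its checks have $\|\rho_j\|\le32\Delta\sigma+2\Delta\cdot4\sigma=40\Delta\sigma$. By Lemma \ref{lem:local}, its error is at most $1/b+\sigma$. Thus every ordinary pair that is not lost has error at most $2/b$.

Suppose that a bad ordinary pair is not lost, and that none of its parent inputs is lost. Then $\|\xi\|\le4/b+12b\sigma\le1/10$. By the lemma, its error is at most $4/b^2+14\sigma\le16\sigma$, a contradiction. So every bad ordinary pair is lost or has a lost parent input.

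\textbf{Clusters of errors.}
Join $(i,t)$ to $(i',t')$ if $|t-t'|\le1$ and the modules are equal or are neighbors. Closed neighborhoods in this graph have size at most $d'=3(d+1)$. List the bad pairs in the order of their updates, beginning with those at $t=0$. Let $\mathcal K$ be a connected component of an initial segment of the list. Then $\mathcal K$ contains all bad inputs of its members.

Assume that $|\mathcal K|\le\alpha m\ell$, and let $\mathcal K_t$ be its part in sweep $t$. Let $r_t$, $o_t$, $l_t$, $f_t$ count the reference, ordinary, lost and faulty pairs in $\mathcal K_t$. Set these to zero for $t<0$. By \eqref{eq:ref}, and by Lemma \ref{lem:expand} applied in each block,
\begin{align*}
r_t&\le f_t+(r_t+r_{t-1})/49,\\
l_t&\le f_t+d(r_t+r_{t-1})+(o_t+o_{t-1})/49,\\
o_t&\le l_t+2(l_t+l_{t-1}).
\end{align*}
Multiply by $u^t$, where $u\in\{1,2\}$, and sum over $t\le t_*$. Denote the sums by hats. We obtain $\hat r\le2\hat f$, then $\hat l\le7d\hat f+3\hat o/49$, and $\hat o\le7\hat l$. With $K=100d$, it follows that
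\begin{equation}\label{eq:cluster}
\sum_{t\le t_*}u^t|\mathcal K_t|\le K\sum_{t\le t_*}u^tf_t
\qquad\text{for all $t_*$ and $u\in\{1,2\}$}.
\end{equation}

\textbf{Counting clusters.}
Call a finite set of pairs \emph{dense} if a fraction at least $1/K$ of it is faulty. A given set of size $j$ is dense with probability at most $2^j\epsilon_0^{j/K}$. For a given set $U$, at most $2^{d'j}$ sets of size $j$ contain $U$ and have every component meeting $U$. Indeed, such a set is specified by exploring it from $U$ and recording which neighbors of each member belong to it.

Choose $\epsilon_0$ so that $\theta=2^{d'+1}\epsilon_0^{1/K}\le8^{-1/\delta}$, and put $j_0=\lfloor\alpha m\ell/d'\rfloor$. We exclude two events:
\begin{itemize}
\item some connected dense set has size at least $j_0$;
\item for some $t\le T$, a dense set of size at least $\delta N$ has all its components meeting sweep $t$.
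\end{itemize}
A set of the first kind contains a faulty pair, and so meets one of the sweeps $0,\dots,T$. The total probability is therefore at most
\[
(T+1)\big(2N\theta^{j_0}+2^{N+1}\theta^{\delta N}\big)\le(T+1)\exp(-N/\log^CN),
\]
by \eqref{eq:size}.

Now add the bad pairs one at a time. If all components have size below $j_0$, the next pair creates a component of size at most $d'j_0\le\alpha m\ell$. By \eqref{eq:cluster} with $u=1$, this component is dense, so its size is again below $j_0$. Hence all components are always small and dense. The union of those that meet sweep $t$ is dense, so it has fewer than $\delta N$ members. This proves (i).

For (ii), continue by noiseless descent after sweep $t$. Removing faults creates no dense sets, so the preceding argument still applies. By \eqref{eq:cluster} with $u=2$, each component satisfies $|\mathcal K_{t'}|\le Kj_02^{t-t'}$ for $t'>t$. So after $O(\log N)$ sweeps there are no more bad pairs. From then on, Lemma \ref{lem:local} applies to every update with $\tau=0$. One sweep makes the references exact. Each later sweep multiplies the largest error by at most $2/b\le1/2$. \qed

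\section{Neural grid cell decoders and a noisy adder}

The update of a module involves a bounded number of phases, each needed only to constant precision. It can therefore be carried out by a bounded number of noisy neurons.

\begin{thm}\label{thm:binary}
Fix $\delta$ and $b$ as in Theorem \ref{thm:main}, and fix $\epsilon<1/2$. For the periods of that theorem there are two networks as follows.
\begin{itemize}
\item A binary Hopfield network stores a stationary location. It runs Glauber dynamics at a fixed positive temperature, on a fixed schedule that updates each neuron $O(1)$ times per sweep. Its initial bits may be flipped independently with a small constant probability.
\item A directed network of linear threshold neurons follows a moving location. It receives the moves $|v_t|\le1$ as noiseless input and updates in consecutive order. Every initial bit and every update is flipped independently with probability $\epsilon$.
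\end{itemize}
Each has $O(N)$ neurons and bounded fan-in. The phases that they hold satisfy (i) and (ii) of Theorem \ref{thm:main}, with the same probability bound. In particular, both have finite information rate and asymptotically zero error.
\end{thm}

Since $\phi(x)+\phi(x')=\phi(x+x')$, the code also supports addition without carries.

\begin{thm}\label{thm:adder}
There is $\epsilon_1>0$ such that, for arbitrarily large $N$, there are a modulus $R\ge2^N$, an encoding of $\Z/R\Z$ by words of $O(N)$ bits, a decoding map, and an adder with constant depth and $O(N)$ two-input gates, with the following property. Connect $T$ adders in any acyclic network that uses each word at most twice, and supply encoded inputs. Let every gate and every input bit fail independently with probability at most $\epsilon_1$. Then every word in the network decodes to its correct value, except with probability $T\exp(-N/\mathrm{polylog}\,N)$.
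\end{thm}

\subsection{Proof of the grid cell decoders}

Choose a constant $Q\ge1/\sigma$, a power of two, so large that restricting one phase to multiples of $1/Q$ raises its minimum energy by at most $\sigma$. Both networks start from $\phi(x_0)$, rounded to these multiples.

\textbf{The Hopfield network.}
Module $i$ has one cell $z_{i,a}$ for each multiple $a$ of $1/Q$ in $\T$. It holds the phase $a$ when only this cell fires. Consider a term of $H$ with weight $w$ and set of modules $I$. For each assignment $\mathbf a=(a_j)_{j\in I}$, let $V(\mathbf a)\le w/2$ be the value of the term. Add a hidden neuron $y_{\mathbf a}$ with energy
\[
\big(w-V(\mathbf a)\big)\,y_{\mathbf a}\Big(|I|-1-\sum_{j\in I}z_{j,a_j}\Big).
\]
Suppose that the modules in $I$ hold the phases $\mathbf a$. The last factor is then $-1$ for this assignment and nonnegative for all others. So the minimum over the hidden neurons of the term is $V(\mathbf a)-w$. For every module, also add the penalty $W'(\sum_az_{i,a}-1)^2$, where $W'$ is a large constant integer. The total energy is quadratic, and it defines a Hopfield network of bounded degree on $O(N)$ neurons.

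A sweep visits the modules in order. A visit to $i$ makes a fixed number of Glauber passes over the cells of $i$ and the hidden neurons of its terms. By the choice of $W'$, module $i$ holds a phase in every configuration of these neurons that has minimum energy, whatever the other neurons do. If its neighbors also hold phases, that phase minimizes $H$ among the multiples of $1/Q$.

A visit involves boundedly many neurons and bounded weights, and all energies are multiples of $1/Q$. Given $\epsilon'>0$, choose the temperature so that the conditional Gibbs distribution gives the minimizers mass at least $1-\epsilon'/2$. Then choose the number of passes so that a visit comes within $\epsilon'/2$ of this distribution in total variation, from any start. Both choices are independent of $N$. Say that a visit fails if it does not end at a minimizer. Given the past, this has probability at most $\epsilon'$. Say that $(i,0)$ fails if a cell of $i$ is initially flipped, and take the initial flip probability at most $\epsilon'/Q$.

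Declare a pair faulty if it or an adjacent pair fails. Among any $j$ pairs, at least $j/d'^2$ have disjoint closed neighborhoods. So all $j$ are faulty with probability at most $(d'\epsilon')^{j/d'^2}$. For small $\epsilon'$, this is at most $\epsilon_0^j$, and Theorem \ref{thm:main} applies.

\textbf{The directed network.}
Each module stores a multiple of $1/Q$ in binary. In sweep $t$, module $i$ reads its neighbors, subtracting $v_t/\lambda_j$ from each neighbor $j$ that has already been updated. It finds a minimizing phase, adds $v_t/\lambda_i$, and rounds. This realizes the dynamics of Section 2, with rounding errors below $\sigma$. The update is a Boolean function of boundedly many bits. We compute it by three layers of threshold gates: private copies of the inputs, their conjunctions, and disjunctions that hold the new state.

Replace each gate by a cluster of identical neurons, as in \cite{FST}, but of constant size. Call a cluster sound if the fraction of its neurons that were flipped is within a small constant $\epsilon''$ of $\epsilon$. If $\bar z$ is the mean activity of a sound cluster, then $(\bar z-\epsilon)/(1-2\epsilon)$ is within $\epsilon''/(1-2\epsilon)$ of its intended bit. Each neuron uses these affine functions in place of the input bits of its gate. Since the gates have bounded fan-in, for small $\epsilon''$ they are evaluated correctly on sound clusters.

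Declare $(i,t)$ faulty if some cluster of module $i$ is unsound in sweep $t$. These events are independent. By Hoeffding's inequality, they have probability at most $\epsilon_0$ for a large constant cluster size. An update that is not faulty reads the correct phase from each neighbor that is not faulty. Through its private copies it reads some phase from each of the others, as the noise model allows. So Theorem \ref{thm:main} applies again. \qed

\subsection{Proof of the adder}

Take $\delta=1/2$ and $b=b_0$, so that $R\ge2^N$. Encode the integer $x$ by $\phi(x)$, rounded to multiples of $1/Q$. Decode by noiseless descent. The adder adds its two inputs module by module, and then runs a constant number $t_0$ of sweeps, where $2^{t_0}\ge6K$. Color the modules with $d+1$ colors so that neighbors differ, and update one color at a time. This takes constant depth and $O(N)$ gates. A pair is faulty if one of its boundedly many gates or input bits fails.

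Attach a run of noiseless descent to every word, so that each word is used at most three times. Join the graphs of pairs of the separate runs by linking $(i,0)$ to the final pairs of module $i$ in the words that feed it. The degree remains bounded. We allowed the threshold $2\eta_i$ at $t=0$. So an initial pair is bad only if it is faulty or one of the final pairs that feed it is bad.

Order the bad pairs compatibly with the network, and let $\mathcal K$ be a component of an initial segment, with $|\mathcal K|\le\alpha m\ell$. Let $f$, $a_{\rm in}$ and $a_{\rm out}$ count its faulty, initial and final pairs. Inequality \eqref{eq:cluster} holds within each run if its bad initial pairs are counted as faults. Summing over the runs, with $u=2$ for the second bound, gives
\[
a_{\rm in}\le f+3a_{\rm out},\qquad a_{\rm out}\le K(2^{-t_0}a_{\rm in}+f).
\]
Hence $a_{\rm in}\le8Kf$. Taking $u=1$ now gives $|\mathcal K|\le K(a_{\rm in}+f)\le9K^2f$.

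The counting of clusters in Section 3.4 therefore applies, with $9K^2$ in place of $K$ and with $\epsilon_1$ small. Only $O(TN)$ pairs can be faulty. So, except with the stated probability, all components are small. On this event, the proof of (ii) shows that every attached run converges to the correct codeword. \qed

\section{Discussion}

The periods have to be designed. Almost every choice of periods satisfies no relation $h\cdot\phi(1/b)=0$ with $h\ne0$, and so has no nonzero grid Hamiltonian. On the other hand, the periods need not be stored to high precision. The Hamiltonian contains only bounded integers, and for bounded moves a small error in the gain $1/\lambda_i$ is just more jitter. Our constants are very large, and the results say nothing about systems with five or ten modules.

A position off the lattice can be decoded with one global step. Suppose that the phases that are not faulty are within $\sigma/5$ of $\phi(x)$, for a real $x$. Choose $x'\in[0,1)$ that is within $\sigma/5$ of a majority of the references on the circle, and subtract $\phi(x')$. The result is a noisy codeword of the integer nearest to $x-x'$, with jitter at most $\sigma$. Theorem \ref{thm:main} then recovers $x$ modulo $R$ to within $\sigma$. If the terms $\|b\psi_r\|$ are dropped, $H$ becomes invariant under all real translations. We have not analyzed the noisy dynamics in that case.

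The error exponent falls short of $N$ by a polylogarithmic factor, because a block is that much smaller than the network. One can instead take a single block, with values $(b-S)^{-1}g_1$ and the parent relation $by\equiv Sy$. The same proofs then give error $e^{-\Omega(N)}$ per sweep and $\log R=\Omega(N/\log N)$. We do not know whether a Hamiltonian of bounded degree can have both this error bound and exponential range. It would also be interesting to remove the special schedule from the Hopfield network of Theorem \ref{thm:binary}.

\section{Summary}

We constructed grid codes with periods of order one and exponential range, whose lattice locations are ground states of a sparse Hamiltonian. Below constant noise thresholds, descent on this Hamiltonian corrects errors while the location moves, for a time that is nearly exponential in the number of modules. This gives grid cell memories whose information rate is finite when every neuron is noisy and every neuron is counted. It also gives reliable addition of encoded integers with constant depth and constant redundancy.

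\end{document}
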